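# Optimal eigenvalue estimation for the power spiked model with arbitrarily dependent scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study estimation of a leading eigenvalue $\lambda_j$ of a high-dimensional covariance matrix when the standardized principal component (PC) scores are only known to have bounded fourth moments. Put $\delta=\sum_{s\ge j}\lambda_s^2/(n\lambda_j^2)$ and $\gamma=\lambda_{j+1}/\lambda_j$. Yata and Aoshima obtained consistency and asymptotic normality under $n^{1/2}\delta\to0$ and a condition on mixed moments. We construct polynomial-time estimators that need no mixed-moment condition. We obtain consistency under $\delta\to0$, and asymptotic normality for a separated eigenvalue when also $n^{1/2}\gamma\delta\to0$. We show that no estimator can dispense with the last condition. When $\gamma$, $\delta$ and $n^{1/2}\gamma^2\delta$ tend to zero, we prove that the minimax relative error for the largest eigenvalue has order $n^{-1/2}+(\gamma\delta/n)^{1/3}$.

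*Keywords:* Cross data matrix; Grothendieck's inequality; HDLSS; Minimax rate; Power spiked model.

## 1. Introduction

In high-dimension, low-sample-size (HDLSS) data, many weak components can together distort the leading sample eigenvalues. Yata and Aoshima [21, 22] introduced the cross-data-matrix (CDM) and noise-reduction (NR) estimators to remove this distortion. In [23] they analysed both under the power spiked model. That work allows the PC scores to be dependent, which matters because an eigen-decomposition only makes them uncorrelated.

Much of the later theory assumes more. Shen et al. [16], Wang and Fan [20] and Cai et al. [3] treated divergent spikes for data generated from independent variables. Wang et al. [19] studied asymptotic normality for the CDM method, and Hung et al. [7] studied a related estimator by random matrix theory. Nakayama [11] gave finite-sample NR and CDM bounds for independent sub-Gaussian scores, and listed dependent and finite-moment versions as open problems. Jirak and Wahl [8] allow dependent scores, but need a trace-type relative rank to be small compared with $n^{1/2}$. Dinh et al. [5] allow dependence under eighth-moment and quadratic-form bounds, with $\mathrm{tr}(\Sigma)/\lambda_1=o(n)$. We ask what can be achieved under the basic moment assumption of [23] alone, with no condition on the trace.

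Let $x_1,\dots,x_n$ be independent copies of a mean-zero vector $x\in\mathbb R^d$ with covariance matrix $\Sigma=\sum_s\lambda_sh_sh_s^T$. Here $\lambda_1\ge\dots\ge\lambda_d>0$ and the $h_s$ are orthonormal. Write $z_s=h_s^Tx/\lambda_s^{1/2}$, and let $z_{sk}$ be its value at $x_k$. Our standing assumption is that, for a constant $M$,
$$\max_s E(z_s^4)\le M.\tag{1}$$
Limits are taken as $n\to\infty$. The dimension and the law of $x$ may depend on $n$ in any way.

Let $M_j=\mathrm{Var}(z_j^2)$. For normal limits only, we use:

**(A-i)** $\liminf M_j>0$, and $E\{z_j^41(z_j^2>\eta n^{1/2})\}\to0$ for every $\eta>0$.

This supplies the central limit theorem for $\sum_kz_{jk}^2$, on which [23] also relies.

In Section 2, we recall the conditions of [23]. In Sections 3 and 4, we give the new estimators and their properties. In Section 5, we give lower bounds for all estimators. In Section 6, we treat PC scores. The proofs are in the Appendix.

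## 2. The power spiked model

Fix $m<d$ and let $\Sigma_{(2)}=\sum_{s>m}\lambda_sh_sh_s^T$. The power spiked model requires $\mathrm{tr}(\Sigma_{(2)}^k)/\lambda_m^k\to0$ for some fixed $k$. Consider, for $j\le m$, the conditions

**(YA-i)** $\mathrm{tr}(\Sigma_{(2)}^2)^2/(n\lambda_j^4)\to0$;

**(YA-ii)** $\sum_{p\ne q,\,r\ne s}\lambda_p\lambda_q\lambda_r\lambda_s\{E(z_pz_qz_rz_s)\}^2/(n^2\lambda_j^4)\to0$, where all indices exceed $m$.

Under these conditions, Theorems 5.1–5.3 of [23] show that the CDM estimator is consistent, and asymptotically normal if $\lambda_j$ is separated. They omit (YA-ii) only when $\mathrm{tr}(\Sigma_{(2)}^2)/\lambda_j^2\to0$. The NR results need one more condition. A finer analysis of the same estimators cannot remove (YA-ii).

**Proposition 2.1.** *There is a power spiked model with $m=1$, all $|z_s|=1$ and (YA-i), in which the conventional, NR and CDM estimators of $\lambda_1$, divided by $\lambda_1$, all tend to infinity in probability.*

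We measure the noise by
$$\delta_j=\frac{\sum_{s\ge j}\lambda_s^2}{n\lambda_j^2}\ \ \Big(\ge\frac1n\Big).$$
Then (YA-i) is equivalent to $n^{1/2}\delta_j\to0$. Our upper bounds do not require the power spiked model, and from now on $m$ is any fixed working rank. Table 1 illustrates the results.

**Table 1.** Sufficient conditions when $\lambda_1=d^\alpha$, $0<\alpha<1/2$, and the other eigenvalues are of order one.

| | Yata and Aoshima [23] | This paper |
|---|---|---|
| Consistency | $n\gg d^{2-4\alpha}$ and (YA-ii) | $n\gg d^{1-2\alpha}$ |
| Asymptotic normality | $n\gg d^{2-4\alpha}$ and (YA-ii) | $n\gg d^{\max(1-2\alpha,\,2-6\alpha)}$ |

Neither exponent in the last column can be lowered; see Section 5.

## 3. Asymptotic properties of the pruned cross-data-matrix estimator

Let $X_1,X_2$ be $d\times N$ matrices formed from disjoint sets of observations, with $N=\lfloor n/2\rfloor$. Any $N$ of order $n$ serves equally well. Start from the cross data matrix $S_{(0)}=X_1^TX_2/N$. Choose $\varepsilon>0$ and put $T=\lceil\varepsilon N\rceil$.

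For $t=0,\dots,T-1$, let the $N\times m$ matrices $A_t$ and $B_t$ contain $m$ leading orthonormal left and right singular vectors of $S_{(t)}$, with zeros at deleted positions. Obtain $S_{(t+1)}$ by deleting one row and one column. Row $i$ is chosen with probability $(A_tA_t^T)_{ii}/m$, and column $l$ with probability $(B_tB_t^T)_{ll}/m$.

Draw $\tau$ independently and uniformly from $\{0,\dots,T-1\}$. Let $\check\lambda_j$ be the $j$-th singular value of $S_{(\tau)}$, and put $A=A_\tau$, $B=B_\tau$.

**Theorem 3.1.** *Let $j\le m$. If $\varepsilon\to0$ and $\delta_j/\varepsilon\to0$, then*
$$\check\lambda_j/\lambda_j=1+o_p(1).$$

**Remark 1.** A suitable $\varepsilon$ exists whenever $\delta_j\to0$. The single choice $\varepsilon=n^{-1/2}$ covers all of (YA-i). No eigenvalue gap is needed, and the proof uses (1) only for $s\le j$.

**Remark 2.** Random deletion according to spectral scores is the filtering idea of robust statistics [4]. Grothendieck-type arguments were used to regularize matrices with independent entries in [9, 14]. Here the entries are dependent and we need leading constant one. Lemma 1 obtains this by combining offset symmetrization [10] with the Gaussian truncation proof of Grothendieck's inequality [17].

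## 4. Asymptotic properties of the refined estimator

Let $\gamma$ and $\delta$ be sequences such that $\lambda_{m+1}/\lambda_m\le\gamma$ and $\delta_m\le\delta$. We use the following conditions:

**(C-i)** $\limsup\gamma<1$, $\delta\to0$ and $n^{1/2}\gamma^2\delta\to0$;

**(C-ii)** $\liminf|\lambda_s/\lambda_j-1|>0$ for all $s\le m$ with $s\neq j$.

### 4.1. Construction

For a $d\times m$ matrix $V$ and $\ell\ge1$, a *clipped power step* takes two unused blocks of equal size. A bar denotes a block average. From the first block compute $\hat\Omega=\overline{V^Txx^TV}$. From the second compute
$$\mathcal T_\ell(V)=\overline{w(x)\,xx^TV},\qquad w(x)=1(x^TV\hat\Omega^{-1}V^Tx\le\ell).$$

Split the sample into two halves. Put $N_k=\lfloor n/(30k^2)\rfloor$ and $K=\lceil(\log\varepsilon)^2\rceil$. Steps 1–3 use fewer than $0.45n$ observations, all from the first half.

1. Run the pruning of Section 3 on two blocks of size $N_1$, and set $V=X_1A$.
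2. For $k=K,\dots,1$, replace $V$ by $\mathcal T_{1/\varepsilon}(V)$, using blocks of size $N_k$.
3. For $i=1,2$, compute $V_i=\mathcal T_{1/\varepsilon}(V)$ and $U_i=\mathcal T_L(V_i)$, using blocks of size $N_1$.
4. With $S=\overline{xx^T}$ computed from the second half, take the $j$-th largest modulus of the roots $t$ of
$$\det\{U_1^TSV_2(V_1^TSV_2)^{-1}V_1^TSU_2-t\,U_1^TU_2\}=0.\tag{2}$$

Return zero if a step is undefined. Exchange the halves, and let $\dot\lambda_j$ be the average of the two values, weighted by the sample sizes used in Step 4.

The tuning constants are required to satisfy
$$\varepsilon\to0,\qquad \delta/\varepsilon\to0,\qquad n^{1/2}\gamma^2\varepsilon\to0,\qquad 1\le L\varepsilon\le\gamma^{-2}.\tag{3}$$
Under (C-i), one such choice is
$$\varepsilon=\Big(\frac{\delta}{1+n^{1/2}\gamma^2}\Big)^{1/2},\qquad L=\mathrm{median}\Big\{\frac1\varepsilon,\ \Big(\frac{n\gamma^2}{\delta}\Big)^{1/3},\ \frac1{\gamma^2\varepsilon}\Big\}.\tag{4}$$

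Step 2 is a clipped form of the noisy power method [6]. The two independent chains in Step 3 follow the idea of double cross-fitting [12]. Equation (2) avoids the product $U_1^TSU_2$, in which two lightly clipped errors would be multiplied. Unequal truncation levels serve a similar purpose in [15].

### 4.2. Eigenvalue estimation

**Theorem 4.1.** *Let $j\le m$. Under (C-i), (C-ii) and (3),*
$$\frac{\dot\lambda_j}{\lambda_j}=\frac1n\sum_{k=1}^nz_{jk}^2+O_p(\zeta)+o_p(n^{-1/2}),\qquad \zeta=\frac\gamma L+\Big(\frac{L\delta}n\Big)^{1/2}.$$
*With the choice (4), $\zeta$ may be replaced by $(\gamma\delta/n)^{1/3}$.*

**Corollary 4.1.** *Assume (A-i), (C-ii), $\limsup\gamma<1$, $\delta\to0$ and $n^{1/2}\gamma\delta\to0$. With the choice (4),*
$$\Big(\frac n{M_j}\Big)^{1/2}\Big(\frac{\dot\lambda_j}{\lambda_j}-1\Big)\Rightarrow N(0,1).\tag{5}$$

**Remark 3.** Taking $m=j$, $\gamma=\lambda_{j+1}/\lambda_j$ and $\delta=\delta_j$ covers every eigenvalue configuration for which [23] gives a normal limit. The limiting variance is the same. The ratio $\lambda_1/\lambda_j$ is unrestricted.

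**Remark 4.** In general the tuning uses the bounds $\gamma$ and $\delta$. If $\gamma\to0$ and $n^{1/2}\delta\to0$, Theorem 4.1 gives (5) with the universal choice $\varepsilon=1/L=n^{-1/2}$.

## 5. Lower bounds for eigenvalue estimators

Fix $M>3$. For $0<\gamma<1$ and $\delta\ge2/n$, let $\mathcal P(\gamma,\delta)$ be the class of mean-zero laws, in any dimension, that satisfy (1) in some eigenbasis and have $\lambda_2/\lambda_1\le\gamma$ and $\delta_1\le\delta$. Estimators may be randomized and may depend on $M$, $\gamma$ and $\delta$.

**Theorem 5.1.**

*(i) If $\liminf\delta>1$, no estimator $\hat\lambda$ satisfies $\hat\lambda/\lambda_1=1+o_p(1)$ along every sequence in $\mathcal P(\gamma,\delta)$.*

*(ii) If $\gamma\to0$ and $\delta\to0$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat\lambda}\ \sup_{\mathcal P(\gamma,\delta)}P\Big[\Big|\frac{\hat\lambda}{\lambda_1}-1\Big|\ge c\Big\{n^{-1/2}+\Big(\frac{\gamma\delta}n\Big)^{1/3}\Big\}\Big]\ge\frac14 .$$

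*(iii) If $\gamma\to0$, $\delta\to0$ and $n^{1/2}\gamma\delta\not\to0$, no estimator of $\lambda_1$ has the limit (5) along every sequence in $\mathcal P(\gamma,\delta)$ that satisfies (A-i).*

Part (i) is a form of the known detection threshold [1, 13], included for completeness. Parts (ii) and (iii) use the random-sign mixture method familiar from quadratic functionals [2], applied to a rare subpopulation.

**Corollary 5.1.** *Let $\gamma\to0$ and $\delta\to0$. An estimator with the property described in (iii) exists if and only if $n^{1/2}\gamma\delta\to0$. If $n^{1/2}\gamma^2\delta\to0$, the minimax rate in probability for the relative error over $\mathcal P(\gamma,\delta)$ is*
$$n^{-1/2}+(\gamma\delta/n)^{1/3}.$$

**Remark 5.** If $\gamma\le n^{-c}$ for some $c>0$ and $\delta$ is bounded, the whole class is power spiked, since $\mathrm{tr}(\Sigma_{(2)}^k)/\lambda_1^k\le n\delta\gamma^{k-2}$. The laws used for (i) and (iii) have dimension of order $n\delta/\gamma^2$ and asymptotically equal noise eigenvalues, so they are of the type in Table 1. There the rate is $n^{-1/2}+d^{1/3-\alpha}n^{-2/3}$. For $\alpha\ge1/6$ it is attained throughout $n\gg d^{1-2\alpha}$.

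**Remark 6.** We do not determine the minimax rate when $n^{1/2}\gamma^2\delta\not\to0$. We also leave open consistency when $\delta$ tends to a constant in $(0,1]$, and a data-driven choice of $\varepsilon$ and $L$.

## 6. Consistency of PC scores

Let $s_{jk}=\lambda_j^{1/2}z_{jk}$. Let $v$ be a right null vector of the matrix in (2) at the selected root $t$. With probability tending to one, $t$ is positive and $v$ can be taken real. On the half used in Step 4, define $\dot s_{jk}$ by rescaling the numbers $v^TU_2^Tx_k$ to have mean square $t$.

**Theorem 6.1.** *Under (C-i), (C-ii) and (4), with a suitable choice of sign on each half,*
$$\frac1{n\lambda_j}\sum_{k=1}^n(\dot s_{jk}-s_{jk})^2=O_p(\delta)+o_p(n^{-1/2}).$$

When $n^{1/2}\delta\to0$, this is the rate in Theorem 8.3 of [23], now without (YA-ii).

## Appendix A.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Hilbert–Schmidt norm, $\|\cdot\|_p$ the $L^p$ norm, and $\sigma_j$ the $j$-th singular value. Constants $C,c$ do not depend on $n$. If $E(yy^T)=\Psi$ and $\phi$ is a scalar random variable, then
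$$\|E(y\phi)\|\le\|\Psi\|^{1/2}\|\phi\|_2.\tag{A.1}$$
For an average of $N$ independent copies, the von Bahr–Esseen inequality [18] gives
$$\|\bar\phi-E\phi\|_{4/3}\le4N^{-1/4}\|\phi\|_{4/3}.\tag{A.2}$$

For a random element $p$ of a Hilbert space, put $[p]=\|E(p\otimes p)\|_F^{1/2}$. This is a norm, being the Schatten 4-norm of the map $v\mapsto\langle p,v\rangle\in L^2$. It satisfies $[p]^2\le E\|p\|^2$. Applying a deterministic contraction, or multiplying by a random scalar of modulus at most one, does not increase it. For independent $p,p'$,
$$E\langle p,p'\rangle^2\le[p]^2[p']^2.\tag{A.3}$$
For random functions of $x$, viewed in $L^2$ of the law of $x$, the pointwise bound $|p|\le p'$ implies $[p]\le[p']$. This follows by comparing the kernels $E\{p(x)p(x')\}$. For a matrix, $[\cdot]$ denotes the maximum over its columns.

**Lemma 1.** *Let the columns of the $d\times N$ matrices $Y,Y'$ be i.i.d. with second moment matrix $\Psi$. Let $0<\psi=\|\Psi\|\le\lambda$ and $0<\eta\le1$. Let $G$ be either $Y^TY'/N$ or $Y^T\Psi Y/(2\lambda N)$. There is a random variable $\Gamma\ge0$ with $E\Gamma\le C_\eta\mathrm{tr}(\Psi^2)/(N\lambda)$ and the following property. For all random $a,b\in\mathbb R^N$ on an auxiliary space, with expectation $E_*$, such that $E_*a_i^2,E_*b_i^2\le\ell/N$ for all $i$,*
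$$E_*(a^TGb)\le(\psi+\eta\lambda)\frac{E_*\|a\|^2+E_*\|b\|^2}2+\ell\,\Gamma .$$

*Proof of Lemma 1.* Let $\bar y=N^{-1}\sum_i\epsilon_iy_i$ with independent random signs $\epsilon_i$. For a 1-Lipschitz function $\phi$, vectors $v_\theta$ and numbers $\pi_\theta$,
$$E\sup_\theta\Big\{\frac1N\sum_i\phi(v_\theta^Ty_i)-E\phi(v_\theta^Ty)-\pi_\theta\Big\}\le E\sup_\theta(2v_\theta^T\bar y-\pi_\theta).\tag{A.4}$$
To see this, symmetrize, assigning half of $\pi_\theta$ to each copy. Then remove $\phi$ one sign at a time, using
$$E\sup_\theta\{\epsilon\phi(t_\theta)+c_\theta\}\le\tfrac12\sup_{\theta,\theta'}(|t_\theta-t_{\theta'}|+c_\theta+c_{\theta'})=E\sup_\theta(\epsilon t_\theta+c_\theta).$$

Put $\kappa=\eta\lambda/2$ and $\mu=\psi+\kappa$. The function $\phi_c(t)=\max_{|a|\le1}(at-ca^2/2)$ is 1-Lipschitz and at most $t^2/(2c)$. For $f\in[-1,1]^N$, write $v_f=Yf/N$ and $|f|^2=\|f\|^2/N$. Define the nonnegative variables
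$$\Delta_1=\sup_f\Big\{\frac1N\sum_l\phi_\mu(v_f^Ty_l')-\frac{v_f^T\Psi v_f}{2\mu}-\frac\kappa2|f|^2\Big\},$$
$$\Delta_2=\sup_f\Big\{\frac{v_f^T\Psi v_f}{2\mu}-\frac\psi2|f|^2\Big\}=\sup_{u\in\mathbb R^d}\Big\{\frac1N\sum_i\phi_\psi(u^T\Psi^{1/2}y_i)-\frac\mu2\|u\|^2\Big\}.$$
Apply (A.4) to $\Delta_1$ conditionally on $Y$. Apply it to $\Delta_2$ using $E\phi_\psi(u^T\Psi^{1/2}y)\le\psi\|u\|^2/2$. Maximizing the resulting quadratics gives
$$E\Delta_1\le\frac2\kappa E(y_1^T\bar y')^2,\qquad E\Delta_2\le\frac2\kappa E\|\Psi^{1/2}\bar y\|^2 .$$
Both bounds equal $2\mathrm{tr}(\Psi^2)/(\kappa N)$. With $\Delta=\Delta_1+2\Delta_2$, either choice of $G$ satisfies
$$N^{-1}f^TGg\le\mu(|f|^2+|g|^2)/2+\Delta\qquad(f,g\in[-1,1]^N).\tag{A.5}$$
For the first choice, maximize over $g$. For the second, use $2v_f^T\Psi v_g\le v_f^T\Psi v_f+v_g^T\Psi v_g$ and $\mu\le2\lambda$.

Now let $f_i,g_l$ range over the unit ball of a Hilbert space, which may be taken to be $\mathbb R^{2N}$. Put
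$$\mathcal B(f,g)=\frac1N\sum_{i,l}G_{il}\langle f_i,g_l\rangle,\qquad s=\frac1{2N}\sum_i(\|f_i\|^2+\|g_i\|^2).$$
Let $\mu_1=\psi+\eta\lambda$ and $\Gamma=\sup\{\mathcal B(f,g)-\mu_1s\}\in[0,\infty)$.

Represent $f_i,g_l$ isometrically as centered Gaussian variables. Let $\tilde f_i=f_i1(|f_i|\le R)$ with $R=8\sqrt3/\eta$, and define $\tilde g_l$ likewise. The Gaussian fourth moment gives $\|f_i-\tilde f_i\|_2\le(\eta/8)\|f_i\|_2$. By (A.5) and the definition of $\Gamma$,
$$\mathcal B(f,g)=\mathcal B(\tilde f,\tilde g)+\mathcal B(f-\tilde f,g)+\mathcal B(\tilde f,g-\tilde g)\le\mu s+R^2\Delta+\frac\eta4(\mu_1s+\Gamma).$$
Since $\mu+\eta\mu_1/4\le\mu_1$, we get $\Gamma\le4R^2\Delta/3$. Finally take $f_i=(N/\ell)^{1/2}a_i$ and $g_l=(N/\ell)^{1/2}b_l$. □

**Lemma 2.** *Assume the conditions of Theorem 3.1, and let $k\in\{j-1,j\}$. Let $Y,Y'$ be the projections of $X_1,X_2$ on $\mathrm{span}(h_s:s>k)$, and let $\lambda=\lambda_j$. For either $G$ in Lemma 1, both $\|A^TGB\|$ and $\|A^TGA\|$ are at most $\lambda_{k+1}+o_p(\lambda_j)$.*

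*Proof of Lemma 2.* Let $E_*$ refer to the pruning, given the data. A row is deleted at most once, so
$$E_*(AA^T)_{ii}=\frac mT\sum_{t<T}P_*(\text{row $i$ is deleted at step }t)\le\frac m{\varepsilon N}.$$
The same bound holds for $B$.

Let $\mathcal E=\{\|A^TGB\|>\lambda_{k+1}+2\eta\lambda_j\}$, and let the unit vectors $u,v$ attain this norm. Lemma 1 with $a=Au1_{\mathcal E}$, $b=Bv1_{\mathcal E}$ and $\ell=m/\varepsilon$ gives $\eta\lambda_jP_*(\mathcal E)\le m\Gamma/\varepsilon$. Hence $P(\mathcal E)\le C_\eta\delta_j/\varepsilon\to0$. The argument for $A^TGA$ is the same. □

**Lemma 3.** *Under the conditions of Theorem 3.1, $\check\lambda_j\ge\lambda_j\{1-o_p(1)\}$.*

*Proof of Lemma 3.* Take $k=j$ and $G=Y^TY'/N$ in Lemma 2. Then $S_{(0)}=Z\,\mathrm{diag}(\lambda_1,\dots,\lambda_j)Z'^T+G$, where the $N\times j$ matrices $Z,Z'$ contain the standardized scores divided by $N^{1/2}$.

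Obtain $F_0$ from $Z$ by setting to zero the rows of squared length above $\varepsilon^{-1/2}/N$. Obtain $F$ by also setting the deleted rows to zero. Define $F_0',F'$ in the same way. Then $E\|Z-F_0\|_F^2\le C\varepsilon^{1/2}$ and $\|F_0-F\|_F^2\le\varepsilon^{1/2}$. Therefore $F^TZ=F^TF=I+o_p(1)$, and likewise for $F'$. It follows that
$$\|F\|\|F'\|\check\lambda_j\ge\sigma_j(F^TS_{(0)}F')\ge\lambda_j\{1-o_p(1)\}-\|F^TGF'\|.$$

Apply Lemma 1, with $\eta=1$ and $\ell=1/\varepsilon$, to realized columns of $\pm\varepsilon^{-1/4}(F_0-F)$ and $F_0'$. As $\Gamma/\varepsilon=o_p(\lambda_j)$, we get $(F_0-F)^TGF_0'=O_p(\varepsilon^{1/4}\lambda_j)$. The same bound holds for $F^TG(F_0'-F')$.

Each entry of $F_0^TGF_0'$ is the inner product of two independent averages of the form $p=\overline{y\tilde z_s}$. Here $\tilde z_s$ is a truncated score, with $\tilde z_s^2\le\varepsilon^{-1/2}$. Since $E(yz_s)=0$, (A.1) gives
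$$[p]^2\le\|Ep\|^2+\varepsilon^{-1/2}\|\Psi\|_F/N\le C\lambda_j\{\varepsilon^{1/2}+(\delta_j/n\varepsilon)^{1/2}\}.$$
By (A.3), $F_0^TGF_0'=o_p(\lambda_j)$. Thus $F^TGF'=o_p(\lambda_j)$. □

For Lemmas 4–6 and the proofs of Theorems 4.1 and 6.1, assume (C-i) and (3), and scale the data so that $\lambda_m=1$. Write
$$x=H\Lambda^{1/2}\mathbf z+y,\qquad \Psi=\Sigma_{(2)},\qquad D=D(x)=y^T\Psi y/(n\delta),$$
where $H=[h_1,\dots,h_m]$, $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and $\mathbf z=(z_1,\dots,z_m)^T$. Then $\|\Psi\|\le\gamma$, and Minkowski's inequality gives $ED^2\le M$.

The estimator depends only on the column spaces of $V$, $V_i$ and $U_i$. Call $V=H\Lambda^{-1/2}+W$, with $H^TW=0$, the *standard basis* of its column space. Put $r(V)=\|\Psi^{1/2}W\|_F$, with $r=\infty$ if no standard basis exists. In this basis,
$$g=V^Tx=\mathbf z+e,\qquad e=W^Ty,\qquad\|e\|_2=r.$$
For a step $\mathcal T_\ell$ with blocks of size $N$, put $f=wg$, $\hat Q=\overline{\mathbf zf^T}$ and $\hat Y=\overline{yf^T}$. If $\hat Q$ is invertible, the output has standard basis
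$$H\Lambda^{-1/2}+\hat Y\hat Q^{-1}\Lambda^{-1}.\tag{A.6}$$

**Lemma 4.** *Fix $R\ge(8m)^{1/2}$ and an input with $r\le R$. The event $\mathcal G=\{I/2\preceq\hat\Omega\preceq R^2I\}$ fails with probability at most $2r/R+CN^{-1/4}$. Condition on the first block, assume $\mathcal G$, and put $\bar Y=E(yf^T)$ and $\Xi=\hat Y-\bar Y$. Then*
$$\|f\|^2\le C\ell,\qquad E(\|f\|^2D)\le C(1+r\ell^{1/2}),$$
$$E\|\hat Q-I\|\le C(\ell^{-1/4}+N^{-1/4}),\qquad\|\Psi^{1/2}\bar Y\|_F\le\gamma(r+C\ell^{-1/2}).$$
*Each column $\xi$ of $\Xi$ satisfies $E(\xi\xi^T)\preceq C\ell\Psi/N$ and $E(\xi^T\Psi\xi)\le(n\delta/N)E(\|f\|^2D)$. The constants may depend on $R$.*

*Proof of Lemma 4.* We have $\hat\Omega\succeq\overline{\mathbf z\mathbf z^T+\mathbf ze^T+e\mathbf z^T}$. By (A.2), the expected distance of the right side from $I$ is at most $CN^{-1/4}$. Also
$$(\mathrm{tr}\,\hat\Omega)^{1/2}\le(\overline{\|\mathbf z\|^2})^{1/2}+(\overline{\|e\|^2})^{1/2}.$$
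These two terms exceed $R/2$ with probabilities at most $C/N$ and $2r/R$. This proves the first claim.

On $\mathcal G$, $w=1$ implies $\|g\|^2\le R^2\ell$, and $w=0$ implies $\|g\|^2>\ell/2$. In the latter case, either $\|\mathbf z\|^2>\ell/8$ or $\|\mathbf z\|\le\|e\|$. Hence
$$\|f-\mathbf z\|\le\|e\|+\|\mathbf z\|1(\|\mathbf z\|^2>\ell/8),\qquad\|f\|\le\|\mathbf z\|+\min(\|e\|,R\ell^{1/2}).$$
The first inequality, (A.1) and $E(y\mathbf z^T)=0$ give the bound on $\bar Y$. The second gives $E\|f\|^4\le C(1+r^2\ell)$, and so the bound on $E(\|f\|^2D)$.

Next,
$$\|E\hat Q-I\|\le\|\mathbf z\|_4\|g\|_2P(w=0)^{1/4}\le C\ell^{-1/4},$$
and (A.2) controls $\hat Q-E\hat Q$. Finally, $E(\xi\xi^T)\preceq E(\|f\|^2yy^T)/N$. □

**Lemma 5.** *The output of Step 2 satisfies $r(V)=O_p(\varepsilon^{1/2})$.*

*Proof of Lemma 5.* First consider Step 1. Lemmas 2 and 3 with $j=k=m$ give
$$\sigma_m(A^TZ\Lambda Z'^TB)\ge1-\gamma-o_p(1),\qquad\|\Psi^{1/2}YA\|^2/N\le2\gamma+o_p(1).$$
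Since $\|Z'\|=1+o_p(1)$, we obtain $\sigma_m(\Lambda Z^TA)\ge1-\gamma-o_p(1)$. The standard basis of $X_1A$ has $W=N^{-1/2}YA(\Lambda Z^TA)^{-1}$. Hence its error $r_0$ is at most a constant $R_0$, with probability tending to one.

Fix $\eta,\theta\in(0,1)$ with $(1+\eta)\gamma+\eta\le\theta$ for large $n$, and fix a large $R$. Call a step *regular* if its input has $r\le R$, the event $\mathcal G$ holds, and $\|\hat Q^{-1}\|\le1+\eta$. Let $\mathcal E_i$ be the event that $r_0\le R_0$ and the first $i$ steps are regular. Let $r_i$ be the error after $i$ steps, and put $a_i=E(r_i1_{\mathcal E_i})$.

Step $i$ has $k=K+1-i$, and $n\delta/N_k\le Ck^2\varepsilon$. For an input with error $r\le R$, on $\mathcal G$, Lemma 4 gives
$$E\|\Psi^{1/2}\hat Y\|_F\le\gamma(r+C\varepsilon^{1/2})+Ck(\varepsilon+r\varepsilon^{1/2})^{1/2}\le(\gamma+\eta/2)r+Ck^2\varepsilon^{1/2}.$$
By (A.6), $a_i\le\theta a_{i-1}+Ck^2\varepsilon^{1/2}$. Consequently,
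$$a_K\le\theta^KR_0+C\varepsilon^{1/2}\sum_kk^2\theta^{k-1}\le C\varepsilon^{1/2},\qquad\sum_{i=0}^Ka_i\le\frac{R_0+CK^3\varepsilon^{1/2}}{1-\theta}.$$
By Markov's inequality and Lemma 4,
$$P(\mathcal E_{i-1}\setminus\mathcal E_i)\le3a_{i-1}/R+C(\varepsilon^{1/4}+N_K^{-1/4}).$$
Since $\varepsilon\ge1/n$ eventually, summation gives $\limsup P(\mathcal E_K^c)\le3R_0/\{(1-\theta)R\}$. As $R$ is arbitrary, the result follows. □

**Lemma 6.** *Let $N\asymp n$, and let $f$ be a scalar function with $f^2\le C/\varepsilon$ and $E(f^2D)\le C$. Put $\xi=\overline{yf}-E(yf)$, and consider the random function $\phi(x)=\xi^Ty$. For $t=cL^{1/2}$,*
$$\big[\,|\phi|1(|\phi|>t)\,\big]^2\le C\{L^{-1}+(L\delta/n)^{1/2}\}.$$

*Proof of Lemma 6.* Put $\kappa(x,x')=f(x')y^Ty'/N$. Then $\phi(x)$ is the centered version of $\sum_i\kappa(x,x_i)$. As $\delta\le\varepsilon$ for large $n$,
$$NE_{x'}\kappa^2\le CD(x),\qquad NE_x\kappa^2\le CD(x'),\qquad NE\kappa^2\le C\delta.\tag{A.7}$$
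Let $\kappa_1$ be the part of $\kappa$ on which $\max\{D(x),D(x')\}>L$. Split the rest into $\kappa_2$, where $|\kappa|\le t/8$, and $\kappa_3$, where $|\kappa|>t/8$. The corresponding centered sums satisfy
$$|\phi|1(|\phi|>t)\le2|\phi_1|+2|\phi_2|1(|\phi_2|>t/2)+2|\phi_3|.$$

For the first term, (A.7) gives $E\phi_1^2\le CE\{D1(D>L)\}\le C/L$.

For the second, fix $x$. Then $\phi_2=\sum_iu_i$, where the $u_i$ are independent and centered, $|u_i|\le t/4$, and $\sum_iEu_i^2\le CD$. Put $P_1=\sum_{i\ne l}u_iu_l$, $P_2=\sum_{i\ne l}u_i^2u_l^2$ and $Q=\sum_iu_i^2$. Suppose $|\phi_2|>t/2$. Either $P_1\ge\phi_2^2/2$, or $Q\ge\phi_2^2/2>t^2/8$. In the second case $P_2\ge Q^2-t^2Q/16\ge Q^2/2$. So $\phi_2^4\le4P_1^2+8P_2$ in both cases. The right side has conditional mean at most $CD^2$. Therefore $E\{\phi_2^21(|\phi_2|>t/2)\}\le C/L$.

For the third, use $|\kappa_3|\le8\kappa^2/t$. By (A.7),
$$b(x):=NE_{x'}|\kappa_3|\le CD(x)/L^{1/2},\qquad NE_x|\kappa_3|\le CD(x')/L^{1/2}.$$
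Both values of $D$ are at most $L$ on the support of $\kappa_3$. By Schur's test, the integral operator $\mathcal K$ with kernel $|\kappa_3|$ has $\|\mathcal K\|\le CL^{1/2}/N$. Also $\|\mathcal K\|_F^2\le C\delta/N$.

Now $|\phi_3|\le b+\sum_i|\kappa_3(\cdot,x_i)|$, and the second moment operator of the sum is at most $b\otimes b+N\mathcal K\mathcal K^*$. Hence
$$[\,|\phi_3|\,]^2\le C(\|b\|_2^2+N\|\mathcal K\|\|\mathcal K\|_F)\le C\{L^{-1}+(L\delta/n)^{1/2}\}.\qquad□$$

**Lemma 7.** *Assume (C-ii). Let $F_1,F_2$ be real $m\times m$ matrices with $\beta=\|F_1\|+\|F_2\|$ sufficiently small. Put*
$$P(t)=I+F_1-t\Lambda^{-1/2}(I+F_2)\Lambda^{-1/2}.$$
*The root of $\det P(t)$ with the $j$-th largest modulus is positive and satisfies*
$$t/\lambda_j=1+(F_1)_{jj}+O(\|F_2\|+\beta^2).$$
*At this root, $P(t)$ has a one-dimensional null space, spanned by a vector within $O(\beta)$ of the $j$-th coordinate vector.*

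*Proof of Lemma 7.* Let $J=(I+|t|\Lambda^{-1})^{-1/2}$. Both $J$ and $|t|^{1/2}\Lambda^{-1/2}J$ are contractions, so
$$JP(t)J=\mathrm{diag}\Big(\frac{\lambda_s-t}{\lambda_s+|t|}\Big)+R,\qquad\|R\|\le\beta.$$
Every root therefore lies in a disc $|t-\lambda_s|\le3\beta\lambda_s$. By (C-ii), the discs with $s<j$, $s=j$ and $s>j$ lie in three disjoint annuli.

Deform $(F_1,F_2)$ linearly to zero. The degree remains $m$, so the annuli contain $j-1$, one and $m-j$ roots. The middle root is real, because nonreal roots come in conjugate pairs.

At this root, the diagonal entries with $s\ne j$ are bounded away from zero. Every nonzero null vector of $JP(t)J$ thus has nonzero $j$-th coordinate, and its other coordinates are $O(\beta)$ times that one. Multiplication by $J$ preserves this property. The $j$-th equation gives
$$\lambda_j\{1+(F_1)_{jj}\}-t\{1+(F_2)_{jj}\}=O(\beta^2\lambda_j),$$
which proves the expansion. □

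*Proof of Proposition 2.1.* Let $q\asymp n^{7/4}$ be a power of two, and let $\lambda_1=n^{2/3}$. Take $x=(\lambda_1^{1/2}s,s'b)$, where $s,s'$ are random signs and $b$ is a uniformly chosen row of a Hadamard matrix of order $q$, all independent. Then $\Sigma=\mathrm{diag}(\lambda_1,1,\dots,1)$. The model holds with $k=3$, and (YA-i) holds.

As $q=o(n^2)$, with probability tending to one two observations from different halves share $b$. Their inner product has modulus at least $q-\lambda_1$. The CDM estimate is then at least $2(q-\lambda_1)/n$, and the largest sample eigenvalue is at least $2q/n$. The NR correction subtracts at most $(q+\lambda_1)/(n-1)$. Since $q/(n\lambda_1)\to\infty$, the claim follows. □

*Proof of Theorem 3.1.* Take $k=j-1$ and $G=Y^TY'/N$ in Lemma 2. The matrix $S_{(0)}-G$ has rank at most $j-1$. Hence
$$\check\lambda_j=\sigma_j(A^TS_{(0)}B)\le\|A^TGB\|\le\lambda_j\{1+o_p(1)\}.$$
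Lemma 3 gives the reverse inequality. □

*Proofs of Theorem 4.1 and Corollary 4.1.* Condition on Steps 1–2 and on the first normalizing block of each chain in Step 3. By Lemmas 4 and 5, outside an event of arbitrarily small probability we may assume that $r(V)\le C\varepsilon^{1/2}$ and that $\mathcal G$ holds for both blocks, with $R^2=8m$. The two chains are now independent.

*Moment bounds in one chain.* Let $f,\hat Q$ and $\hat Y=\bar Y+\Xi$ belong to its first step, and mark the second step by a superscript $+$. By Lemma 4, the columns $u$ of $\bar Y$ and $\xi$ of $\Xi$ satisfy, with $\ell=1/\varepsilon$,
$$E(u^T\Psi u)\le C\gamma^2\varepsilon,\qquad E(\xi\xi^T)\preceq C\ell\Psi/n,\qquad E(\xi^T\Psi\xi)\le C\delta.\tag{A.8}$$
For a fresh observation $x$, these imply
$$[\xi]^2\le C(\ell\delta/n)^{1/2},\qquad E\{(\xi^Ty)^2\mid x\}\le C\ell\delta D.\tag{A.9}$$

Let $\mathcal E$ be the event that $\|\hat Q^{-1}\|\le2$, that the first output has error $r'\le R$, and that $\mathcal G^+$ holds. By (A.6) and (A.8), $E\{r'^21(\|\hat Q^{-1}\|\le2)\}\le C\varepsilon$. Lemma 4 then shows that $P(\mathcal E)\to1$ and $\hat Q^+=I+o_p(1)$. We may set $f^+=0$ outside $\mathcal E$. On $\mathcal E$,
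$$\|g^+\|\le\|\mathbf z\|+2\|\bar Y^Ty\|+2\sum_{s=1}^m|\xi_s^Ty|,\tag{A.10}$$
where the $\xi_s$ are the columns of $\Xi$. Hence
$$\|f^+\|^2\le C\Big\{\|\mathbf z\|^2+\min(\|\bar Y^Ty\|^2,L)+\sum_s(\xi_s^Ty)^2\Big\}.$$
The middle term has second moment at most $CL\gamma^2\varepsilon\le C$. The last has conditional mean at most $CD$. Thus $E(\|f^+\|^2D)\le C$, where the expectation includes the first step.

Averaging the bounds of Lemma 4 now shows that (A.8) and (A.9) also hold for the columns of $\bar Y^+$ and $\Xi^+$, with $\ell=L$.

*A sharper bound for $\bar Y^+$.* On $\mathcal E$,
$$\bar Y^+=\Psi\hat Y\hat Q^{-1}\Lambda^{-1}-E_x\{y(g^+-f^+)^T\}.$$
The first term, multiplied by $1_{\mathcal E}$, has $[\cdot]^2\le C\{\gamma^3\varepsilon+(L\delta/n)^{1/2}\}\le C\zeta$.

For the second, $\|g^+-f^+\|\le\|g^+\|1(\|g^+\|^2>L/2)$. Considering the largest summand in (A.10), we obtain
$$\|g^+-f^+\|1_{\mathcal E}\le C\Big\{\frac{\|\mathbf z\|^2}{L^{1/2}}+\|\bar Y^Ty\|+\sum_s|\xi_s^Ty|1(|\xi_s^Ty|>cL^{1/2})\Big\}.$$
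The first two terms have squared $L^2$ norm at most $C/L$, and Lemma 6 applies to the others. By (A.1), the map $\phi\mapsto E_x(y\phi)$ has norm at most $\gamma^{1/2}$. Therefore $[\bar Y^+]^2\le C\zeta$, and then $[\hat Y^+]^2\le C\zeta$ by (A.9).

By (A.3) and (A.6), in standard bases,
$$U_1^TU_2=\Lambda^{-1/2}(I+F_2)\Lambda^{-1/2},\qquad\|F_2\|=O_p(\zeta).\tag{A.11}$$

*The second half.* Consider $U_1^TSV_2$, $V_1^TSV_2$ and $V_1^TSU_2$. Each differs from $\overline{\mathbf z\mathbf z^T}$ by a finite combination, with $O_p(1)$ coefficients, of averages of $z_s(p^Ty)$ and $(p_1^Ty)(p_2^Ty)$. Every $p$ is of type $u$ or $\xi$ in (A.8). The vectors $p_1,p_2$ come from different chains, and at most one of them comes from a second step.

Given the first half, these averages have means $0$ and $p_1^T\Psi p_2$. By (A.3), (A.8) and (A.9), the latter is $O_p(\gamma^2\varepsilon+\zeta)$. Hölder's inequality, (A.8) and (A.9) bound the summands as follows.

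| Types of the two factors | Bound on a summand | Order of the centered average |
|---|---|---|
| $(u,u)$ | $L^1$ norm $\le C\gamma^2\varepsilon$ | $\gamma^2\varepsilon$ |
| $(z,\xi)$, $(\xi,\xi)$ | $L^2$ norm $\le C(L\delta)^{1/2}$ | $(L\delta/n)^{1/2}$ |
| $(z,u)$, $(\xi,u)$ | $L^{4/3}$ norm $\le C\gamma\varepsilon^{1/2}\{1+(L\delta)^{1/2}\}$ | $n^{-1/4}\gamma\varepsilon^{1/2}\{1+(L\delta)^{1/2}\}$ |

The last row uses (A.2) and
$$E|(u^Ty)(\xi^Ty)|^{4/3}\le E\{|u^Ty|^{4/3}(CL\delta D)^{2/3}\}\le C(\gamma^2\varepsilon L\delta)^{2/3}.$$

Since $\gamma^2\varepsilon=o(n^{-1/2})$, each of the three matrices equals $\overline{\mathbf z\mathbf z^T}+O_p(\zeta)+o_p(n^{-1/2})$. So does their combination in (2), because $\overline{\mathbf z\mathbf z^T}=I+O_p(n^{-1/2})$ and $\zeta\to0$ in the cases considered below.

Indeed, with the choice (4),
$$\zeta\le2(\gamma\delta/n)^{1/3}+\gamma^3\varepsilon+(\delta/n\varepsilon)^{1/2}=2(\gamma\delta/n)^{1/3}+o(n^{-1/2}).$$
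For a general choice satisfying (3), $\zeta\to0$ if $L\le n$. The case $L>n$ reduces to $L=n$, which also satisfies (3). To see this, note that on $\mathcal E$ the probability that level $n$ clips any observation in the last block is at most
$$NP(\|g^+\|^2>n/2)\le C(n^{-1}+r'^2)=o_p(1).$$
The two estimators therefore agree with probability tending to one. The value of $\zeta$ at $L=n$ is at most $2\delta^{1/2}$, hence at most twice its value at any $L>n$.

Lemma 7 and (A.11) now give
$$t/\lambda_j=\overline{z_j^2}+O_p(\zeta)+o_p(n^{-1/2}).$$
Averaging over the two halves proves the theorem. For the corollary, $(\gamma\delta/n)^{1/3}=n^{-1/2}(n^{1/2}\gamma\delta)^{1/3}=o(n^{-1/2})$, and Lindeberg's theorem applies under (A-i). □

*Proof of Theorem 5.1.* For (i), fix $1<b<\liminf\delta$ and let $d=\lceil bn/\gamma^2\rceil$. For $t\in[1,b^{1/4}]$, put $\theta=t/\gamma$ and $x=\theta^{1/2}su+g$. Here $u\in\{\pm d^{-1/2}\}^d$, $s$ is a random sign, and $g\sim N(0,I_d)$ is independent of $s$. These laws belong to the class for large $n$, and $\lambda_1=1+\theta$.

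Mix the sample law over a uniform $u$. Its likelihood ratio with respect to $N(0,I_d)^{\otimes n}$ has second moment
$$E\cosh^n(\theta u^Tu')\le E\exp\{n\theta^2(u^Tu')^2/2\}\le(1-b^{-1/2})^{-1/2}=:B_0.$$
Take more than $B_0$ distinct values of $t$. A consistent estimator would give disjoint events, each with probability tending to one under its own mixture. By the Cauchy–Schwarz inequality, each would have null probability at least $1/B_0-o(1)$. This is impossible.

For (ii) and (iii), put $\omega=n^{1/2}\gamma\delta$. We first work along a subsequence on which $\omega$ is bounded away from zero. Choose $c_0\in(0,1)$ with $3^{1/4}+3(2c_0)^{1/2}\le M^{1/4}$. Let $a$ be bounded away from zero with $a\le\omega^{1/3}$, and set
$$p=\frac{a^2}{n\gamma^2},\qquad d_0=\Big\lfloor\frac{n\delta}{4\gamma^2}\Big\rfloor .$$
Then $p^{1/2}=a\delta/\omega\to0$, $n\delta\to\infty$ and $p^{1/2}d_0\to\infty$. Let $q$ be the largest power of two not exceeding $c_0p^{1/2}d_0$. Let $\kappa>0$ solve $\kappa(1+\kappa-\gamma)=p^{1/2}\gamma$, so that $\kappa\sim an^{-1/2}$.

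*The laws.* Put
$$x=(x_0,\ \gamma^{1/2}v,\ \gamma^{1/2}g_1,\ (\gamma-\kappa)^{1/2}g_2),$$
where $g_1,g_2\sim N(0,I_{d_0})$ are independent of each other and of $(x_0,v)$. Let $s$ be a random sign, and let $e_I$ be an independent, uniformly chosen coordinate vector in $\mathbb R^q$. With probability $p$ the observation is *rare*, and
$$x_0=p^{-1/4}s,\qquad v=(q/p)^{1/2}s'e_I.$$
Otherwise $x_0=(1+p^{1/2})^{-1/2}s$ and $v=0$. Under $P_0$, $s'$ is an independent random sign. Under $P_\sigma$, for $\sigma\in\{\pm1\}^q$, we take $s'=s\sigma_I$.

In all cases $Ex_0^2=1$ and $E(vv^T)=I_q$. Under $P_0$ the covariance is diagonal and $\lambda_1=1$. Under $P_\sigma$, $E(x_0v)=p^{1/4}u$ with $u=\sigma/q^{1/2}$. The pair $(x_0,\gamma^{1/2}u^Tv)$ then has covariance eigenvalues $1+\kappa$ and $\gamma-\kappa$. So $\lambda_1=1+\kappa$, and every other eigenvalue is $\gamma$ or $\gamma-\kappa$. For all these laws, $\lambda_2/\lambda_1\le\gamma$ and $n\delta_1\le1+3d_0\gamma^2\le n\delta$.

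*The moment conditions.* Under $P_\sigma$, the leading eigenvector of the pair has slope asymptotic to $p^{1/4}\gamma^{1/2}$, and $u^Tv=p^{-1/4}x_01(\text{rare})$. Thus $z_1=x_0\{1+O(\gamma)\}$ pointwise, while $z_1=x_0$ under $P_0$. It follows that $Ez_1^4\to2$, $M_1\to1$ and $z_1^2\le2p^{-1/2}=o(n^{1/2})$. In particular, (A-i) holds. The other standardized score of the pair has $L^4$ norm $O(p^{-1/4})$.

Under $P_\sigma$, take as a basis of $u^\perp$ the nonconstant Haar wavelet vectors, multiplied coordinatewise by $\sigma$. The coefficients of $e_I$ have $\ell^1$ norm at most $\sum_{k\ge1}2^{-k/2}<3$. Under $P_0$, use the coordinate basis of $\mathbb R^q$.

Each of the two noise eigenspaces contains one Gaussian block, so its dimension $k$ is at least $d_0$. Rotate its basis by the orthogonal matrix with entries $k^{-1/2}\{\cos(2\pi il/k)+\sin(2\pi il/k)\}$. Every resulting score is a centered Gaussian variable of variance at most one, plus a remainder. For the eigenvalue $\gamma$, the remainder has $L^4$ norm at most
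$$3(2/d_0)^{1/2}(q/p)^{1/2}p^{1/4}\le3(2c_0)^{1/2}.$$
For $\gamma-\kappa$, its norm is $O(d_0^{-1/2}p^{-1/4})=o(1)$. So (1) holds, and all the laws belong to $\mathcal P(\gamma,\delta)$.

*Comparison of the laws.* Let $\bar P$ be the average of $P_\sigma^{\otimes n}$ over $\sigma$. If the rare observations have distinct indices $I$, their signs $s'$ under $\bar P$ are independent, uniform, and independent of the signs $s$. Hence
$$\mathrm{TV}(P_0^{\otimes n},\bar P)\le\frac{n^2p^2}{2q}\le\frac{5a^3}{c_0\omega}.\tag{A.12}$$

For (ii), when $\omega\ge1$ take $a=(c_0\omega/10)^{1/3}$. The distance in (A.12) is at most $1/2$, and $\kappa\asymp(\gamma\delta/n)^{1/3}$. Any estimator therefore has relative error at least $\kappa/3$, with probability at least $1/4$, under one of the laws.

When $\omega<1$, the term $n^{-1/2}$ dominates. In that case compare $N(0,t\,\mathrm{diag}(1,\gamma))$ for $t=1$ and $t=1+c'n^{-1/2}$. The Kullback–Leibler divergence between the sample laws is $O(c'^2)$, so the same two-point argument applies for small $c'$.

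For (iii), pass to a subsequence with $\omega\ge\omega_0>0$, and take a small constant $a$. If (5) held along every admissible sequence, the event $\{\hat\lambda\le1\}$ would have limiting probability $1/2$ under $P_0^{\otimes n}$. Under $P_\sigma^{\otimes n}$ its limit would be $\Phi(-a)$, uniformly in $\sigma$, where $\Phi$ is the standard normal distribution function. Then (A.12) gives $1/2-\Phi(-a)\le5a^3/(c_0\omega_0)$, which is false for small $a$. □

*Proof of Corollary 5.1.* Theorem 4.1 and Corollary 4.1, with $m=1$, hold along every sequence in the class that meets their conditions. The tuning depends only on $n$, $\gamma$ and $\delta$, so the error bound is uniform. Theorem 5.1 gives the converse statements. □

*Proof of Theorem 6.1.* In the proof of Theorem 4.1 with the choice (4), Lemma 7 is applied with $\beta=O_p(n^{-1/3})$. By (A.6) and (A.8), $r(U_2)^2=O_p(\gamma^2\varepsilon+\delta)$. Normalize $v$ as in Lemma 7. On the half used in Step 4,
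$$\overline{(v^TU_2^Tx-z_j)^2}=O_p(b_n^2),\qquad b_n^2=n^{-2/3}+\gamma^2\varepsilon+\delta.$$
The rescaling factor is therefore $\lambda_j^{1/2}\{1+O_p(b_n)\}$. Since $b_n^2=\delta+o(n^{-1/2})$, the result follows. □

## References

[1] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005) 1643–1697.

[2] P.J. Bickel, Y. Ritov, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhyā Ser. A 50 (1988) 381–393.

[3] T.T. Cai, X. Han, G. Pan, Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices, Ann. Statist. 48 (2020) 1255–1280.

[4] I. Diakonikolas, D.M. Kane, Algorithmic High-Dimensional Robust Statistics, Cambridge University Press, 2023.

[5] T.H. Dinh, C.T. Le, M.T. Ho, Spectral reduction of sample covariance matrices and applications to principal component analysis, arXiv:2612.16989 (2026).

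[6] M. Hardt, E. Price, The noisy power method: a meta algorithm with applications, Adv. Neural Inf. Process. Syst. 27 (2014).

[7] H. Hung, C.-C. Yeh, S.-Y. Huang, On the asymptotic properties of product-PCA under the high-dimensional setting, arXiv:2407.19725 (2024).

[8] M. Jirak, M. Wahl, Relative perturbation bounds with applications to empirical covariance operators, Adv. Math. 412 (2023) 108808.

[9] C.M. Le, E. Levina, R. Vershynin, Concentration and regularization of random graphs, Random Structures Algorithms 51 (2017) 538–561.

[10] T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, Proc. Conference on Learning Theory (2015).

[11] Y. Nakayama, Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction, arXiv:2611.29058 (2026).

[12] W.K. Newey, J.M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138 (2018).

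[13] A. Perry, A.S. Wein, A.S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: spiked random matrix models, Ann. Statist. 46 (2018) 2416–2451.

[14] E. Rebrova, R. Vershynin, Norms of random matrices: local and global problems, Adv. Math. 324 (2018) 40–83.

[15] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[16] D. Shen, H. Shen, J.S. Marron, A general framework for consistency of principal component analysis, J. Mach. Learn. Res. 17 (2016).

[17] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[18] B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965) 299–303.

[19] S.-H. Wang, S.-Y. Huang, T.-L. Chen, On asymptotic normality of cross data matrix-based PCA in high dimension low sample size, J. Multivariate Anal. 175 (2020) 104556.

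[20] W. Wang, J. Fan, Asymptotics of empirical eigenstructure for high dimensional spiked covariance, Ann. Statist. 45 (2017) 1342–1374.

[21] K. Yata, M. Aoshima, Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix, J. Multivariate Anal. 101 (2010) 2060–2077.

[22] K. Yata, M. Aoshima, Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations, J. Multivariate Anal. 105 (2012) 193–215.

[23] K. Yata, M. Aoshima, PCA consistency for the power spiked model in high-dimensional settings, J. Multivariate Anal. 122 (2013) 334–354.
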